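# The Large-Sample Convergence Exponent of LP-ADMM for Wasserstein Distributionally Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized proximal ADMM (LP-ADMM) of Li, Huang and So solves the core subproblem of Wasserstein distributionally robust logistic regression, whose loss is a logistic term plus a hinge. We study its last iterate in the large-sample limit. For data with a smooth, light-tailed density, we prove that the distance to the solution is $o(1/k)$. We then show that the finer rate depends on a continuous parameter of the data, the ratio $\theta$ of the curvature created by the hinge to that of the logistic term. The error is $O(k^{-1-\theta})$ if $\theta<1$ and $O(k^{-2})$ if $\theta>1$, and both orders are attained. These rates hold unconditionally in dimension one and, from symmetric starts, for the Gaussian model with Euclidean transport cost. For bounded features in any dimension, they hold under strict complementarity conditions. The objective gap can therefore decay like $k^{-4}$ with a constant penalty and no momentum, whereas the known guarantee is $O(1/k)$.

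## 1 Introduction

Distributionally robust logistic regression (DRLR) [2] fits a linear classifier against an adversary who may move features and, at a price $\kappa$, flip labels. Li, Huang and So [1] reduce it to a search over a scalar $\lambda>0$ and the $\beta$-subproblem

$$\min_{\beta\in B}\ \Phi(\beta)=\mathbb E\big[h(z^T\beta)+\max\{z^T\beta-\tau,0\}\big],\qquad B=\{\|\beta\|_*\le\lambda\},\quad \tau=\lambda\kappa. \tag{1.1}$$

Here $h(t)=\log(1+e^{-t})$, and $z\in\mathbb R^n$ follows the empirical distribution of the $N$ signed features $\hat y_i\hat x_i$. They solve (1.1) by LP-ADMM, prove an $O(1/k)$ objective bound for the averaged iterates, and ask whether the convergence is linear.

Existing theory for ADMM mostly addresses either the worst case or the final phase of a fixed instance. The worst-case last-iterate rate is essentially $1/\sqrt k$ [3], improving to $1/k$ for the residuals and dual gap when one block is strongly convex [4]. Linear rates follow from error bounds or active-set identification [5, 6, 7], with constants that depend on the instance. Lu and Yang [8] show, for a primal-dual method in linear programming, that near-degeneracy prolongs the phase before identification. In (1.1) near-degeneracy is the normal situation, since samples accumulate at the kink $z^T\beta^*=\tau$ as $N$ grows.

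This leads to our question: *what law does the error of LP-ADMM follow when the sample is large?* The answer depends on the presence of both terms in (1.1). In the large-sample limit, $\nabla^2\Phi(\beta^*)=H+M$, where $H$ comes from $h$ and $M$ from the density of data on the kink. The algorithm treats these two curvatures differently. Samples within about $1/k$ of the kink have multipliers that are still summing past errors, so $M$ acts on the running average of the errors, while $H$ acts on the current error. We prove that this produces the exponent

$$1+\min\{\theta,1\},\qquad \theta=\lambda_{\min}(H^{-1}M),$$

with a logarithmic factor at $\theta=1$. The exponent does not depend on the penalty. Moreover, a *weaker* kink gives a *slower* asymptotic rate.

Our analysis has three steps. We first find a norm in which LP-ADMM is nonexpansive. We then prove a monotonicity formula, which gives $|\beta^k-\beta^*|=o(1/k)$ for every norm ball. Finally, this estimate yields an exact formula for the multipliers near the kink and reduces the method to a finite-dimensional recursion.

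The closest work we know is that of Pörner and Wachsmuth [9] on Bregman iterations for bang-bang control. Under a level-set condition analogous to our density assumption, they bound the squared control error by $O(\log k/k)$. We use their growth inequality [9, Lemma 4.11] in our preliminary estimates. Exact rates for splitting methods on planar examples appear in [10]. We know of no earlier result in which a ratio of curvatures sets the exponent of a constant-penalty ADMM. Our final recursion is of a type that is classical in stochastic approximation [11].

## 2 Preliminaries

Let $\mathbb P$ be the law of $z$, with $\mathbb E[zz^T]\succ0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb P)$, $|\cdot|$ for the Euclidean norm, and $\Pi$ for the projection onto $[0,1]$. Set $\bar z=1+|z|$ and $\Delta f^k=f^k-f^{k-1}$.

The smooth part in [1] has gradient Lipschitz constant $L_f=1/(4N)$, so we write the penalty as $\rho=r/N$. Put $\psi=h'/r$ and $L=L_f/\rho=1/(4r)$, so that $0<\psi'\le L$. With $u$ equal to $-1/\rho$ times the multiplier, LP-ADMM reads

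$$\begin{aligned}
\beta^{k+1}&=\arg\min_{\beta\in B}\|z^T\beta-\mu^k+u^k\|,\\
a^{k+1}&=\Pi\big(r[z^T\beta^{k+1}+u^k-\psi(\mu^k)-\tau]\big),\\
u^{k+1}&=\psi(\mu^k)+a^{k+1}/r,\\
\mu^{k+1}&=z^T\beta^{k+1}+u^k-u^{k+1}.
\end{aligned}\tag{2.1}$$

The last three lines define functions of $z\in\mathbb R^n$, and $a^k$ is a subgradient of the hinge at $\mu^k$. For an empirical $\mathbb P$, this is Algorithm 1 of [1] with a constant penalty. We analyze it for the population distribution and return to finite samples in Proposition 4.4.

Let $\beta^*$ be the unique minimizer of (1.1), and define

$$e^k=\beta^k-\beta^*,\quad \mu^*=z^T\beta^*,\quad d=\mu^*-\tau,\quad a^*=1_{\{d>0\}},\quad u^*=\psi(\mu^*)+a^*/r.$$

**Assumption 2.1.** We have $r>1/2$. The law $\mathbb P$ has a $C^1$ density $p$ with $p+|\nabla p|\le Ce^{-c|z|}$, which does not vanish identically on the kink $\mathcal H=\{d=0\}$. The starting functions $\mu^0,u^0$ are Lipschitz and have one-sided directional derivatives everywhere.

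Under this assumption, $(\mu^*,u^*)$ is a fixed point of (2.1). Since $|u^k|\le1/r$ for $k\ge1$, we have $|\mu^k|+|u^k|\le C\bar z$. The optimality conditions are

$$\nu^k:=-\mathbb E[z(u^k+\Delta\mu^k)]\in N_B(\beta^k),\qquad \nu^*:=-\mathbb E[zu^*]\in N_B(\beta^*),\tag{2.2}$$

where $N_B$ is the normal cone.

We use the coordinates $z=\xi+d\,\omega$, where $\xi\in\mathcal H$ and $\omega=\beta^*/|\beta^*|^2$. The measure $\mathrm d\xi$ is surface measure divided by $|\beta^*|$, so that the Jacobian is one. Positive constants $c,C$ may depend on the problem, $r$ and the start, but not on $k$ or $z$.

## 3 A Monotonicity Formula for LP-ADMM

Given two runs of (2.1), let $y^k$ and $v^k$ be the differences of their $\mu^k$ and $u^k$. Set $s^k=y^k+v^k$ and $V_k=\mathbb E(|y^k|+|v^k|)^2$. The next two propositions are proved in Appendix A.

**Proposition 3.1.** For any $\mathbb P$ and any $r\ge1/2$,

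$$\|s^{k+1}\|^2+\|\Delta s^{k+1}\|^2+2\langle y^k,v^k\rangle\le\|s^k\|^2,\tag{3.1}$$

$$V_{k+1}\le V_k-(1-2L)\big(2\,\mathbb E|y^kv^k|+\|\Delta s^{k+1}\|^2\big).\tag{3.2}$$

**Remark.** The condition $r\ge1/2$ means $\rho\ge2L_f$, whereas [1] assumes $\rho>(1+\sqrt3)L_f$. It cannot be weakened. If $z=\pm1$ with equal probability, the derivative of (2.1) at the fixed point maps constant perturbations by $(y,v)\mapsto(v-Ly,Ly)$. This map has an eigenvalue below $-1$ when $L>1/2$.

From now on, the second run is the fixed point unless stated otherwise. Then

$$v^k=[\psi(\mu^k)-\psi(\mu^*)]+(a^k-a^*)/r-[\psi(\mu^k)-\psi(\mu^{k-1})].\tag{3.3}$$

Define $D_k=\mathbb E[|d|\,|a^k-a^*|]$ and $R_k=\big\||\Delta\mu^k|+|\Delta u^k|\big\|$.

**Proposition 3.2.** Under Assumption 2.1, the following hold for $k\ge2$.

(a) $\langle y^k,v^k\rangle\ge c(|e^k|^2+\|y^k\|^2)+D_k/r-CR_k^2$.

(b) $|e^k|^2+\|y^k\|^2+D_k\le Ck^{-2}$, $\ \|a^k-a^*\|^2\le C/k$, and $R_k^2+\sum_{j>k}|\Delta\beta^j|^2\le Ck^{-3}$.

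(c) $|y^k|\le\max\{|d|,C\bar z/k\}$, and $a^k=a^*$ wherever $|d|\ge C\bar z/k$.

(d) $a^k$ is Lipschitz, and $|a^k(z+t\omega)-a^k(z)|\le(rk+C\log k)|t|$.

The coefficient $1/r$ in (a) and the leading coefficient $r$ in (d) match exactly. This is what allows us to improve on (b).

**Theorem 3.3.** Under Assumption 2.1, $\sum_k k|e^k|^2<\infty$ and $k|e^k|\to0$.

*Proof.* Let $f=|a^k-a^*|$. Integrate by parts in $d$ on each side of $\mathcal H$. The boundary terms vanish, so (d) gives

$$\int f^2p=-\int d\cdot\partial_\omega(f^2p)\le2(rk+C\log k)D_k+\int|d|f^2|\partial_\omega p|.$$

The last integral is $O(k^{-2})$ by (c) and the decay of $\nabla p$. By (3.3) and (b), $\|s^k-(a^k-a^*)/r\|=O(1/k)$. Using (b) again,

$$\|s^k\|^2\le 2kD_k/r+Ck^{-3/2}.$$

Substituting this and (a) into (3.1), and multiplying by $k$, gives the monotonicity formula

$$k\|s^{k+1}\|^2\le(k-1)\|s^k\|^2-ck|e^k|^2+Ck^{-3/2}.$$

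Summation proves the first claim.

Now fix $\eta>0$. The first claim implies that $k\min_{k\le j\le(1+\eta)k}|e^j|\to0$. For $j$ in this range, (b) and Cauchy–Schwarz give $|e^j-e^k|\le C\sqrt\eta/k$. Hence $\limsup k|e^k|\le C\sqrt\eta$, and $\eta$ is arbitrary. ∎

## 4 The Convergence Exponent and Its Sharpness

**Assumption 4.1.** Either $n=1$ or $p$ has compact support. Either $\beta^*\in\operatorname{int}B$, or $B$ is polyhedral and $\nu^*\in\operatorname{ri}N_B(\beta^*)$.

The polyhedral case includes the box used in [1]. Let $F$ be the smallest face of $B$ containing $\beta^*$, let $\mathcal F$ be the subspace parallel to $F$, and let $\zeta$ be the orthogonal projection of $z$ onto $\mathcal F$. The iterates eventually lie in $F$ (see Appendix B), so we assume $\mathcal F\ne\{0\}$. On $\mathcal F$, define

$$H=\mathbb E[h''(\mu^*)\zeta\zeta^T],\qquad M=\int_{\mathcal H}\zeta\zeta^Tp\,\mathrm d\xi,\qquad\Theta=H^{-1}M.$$

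The compact set $\mathcal S=\mathcal H\cap\operatorname{supp}p$ contains a relatively open part of a hyperplane that misses the origin. It therefore spans $\mathbb R^n$, and $M\succ0$. Thus $\Theta$ is diagonalizable with positive eigenvalues, the smallest of which is $\theta$.

We call a run *nonsaturating* if $\liminf_k\min_{\mathcal S}a^k(1-a^k)>0$. This is strict complementarity for the points lying exactly on the kink. We can now state the main theorem. All proofs for this section are in Appendix B.

**Theorem 4.2.** Suppose that Assumptions 2.1 and 4.1 hold.

(a) For a nonsaturating run, let $e^k_\vartheta$ be the component of $e^k$ in the eigenspace of $\Theta$ with eigenvalue $\vartheta$. There are vectors $c_\vartheta,c'_\vartheta$ such that

$$e^k_\vartheta=\begin{cases}c_\vartheta k^{-1-\vartheta}+(c'_\vartheta+o(1))k^{-2},&\vartheta<1,\\ (c'_\vartheta+o(1))k^{-2}\log k,&\vartheta=1,\\ (c'_\vartheta+o(1))k^{-2},&\vartheta>1.\end{cases}$$

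(b) Let $n=1$, with $\beta^*>0$ without loss of generality, and put $z_0=\tau/\beta^*$. Then every run is nonsaturating, $a^k(z_0)\to1/2$, and $\theta=z_0^3p(z_0)/(\tau H)$. Moreover, $c'_\theta=\theta\chi_0/(\theta-1)$ if $\theta\ne1$ and $c'_\theta=\chi_0$ if $\theta=1$, where

$$\chi_0=\frac{3J-1/z_0-p'(z_0)/p(z_0)}{24r^2\tau}.$$

Here $J$ is the right derivative minus the left derivative of $a^k$ at $z_0$, which is the same for all large $k$.

**Remark.** For a differentiable start, $J=0$ unless the argument of $\Pi$ at $z_0$ equals exactly $0$ or $1$ in some iteration. Apart from such ties, $c'_\theta$ in (b) does not depend on the start. Also, a second-order expansion of $\Phi$ on $F$ gives

$$\Phi(\beta^k)-\Phi(\beta^*)=(\tfrac12+o(1))\,(e^k)^T(H+M)e^k,$$

so the objective gap has twice the exponent of $e^k$.

Nonsaturating runs exist in every dimension, and the slow terms do occur.

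**Proposition 4.3.** For every problem and penalty satisfying Assumptions 2.1 and 4.1, some start gives a nonsaturating run with $c_\vartheta\ne0$ for every eigenvalue $\vartheta<1$. When $n=1$, this run has $J=0$.

The expansions also describe finite samples over a growing number of iterations.

**Proposition 4.4.** Under Assumption 2.1, let $\beta_N^k$ and $\beta_N^*$ be the iterates and the minimizer for $N$ independent samples, with $\rho=r/N$ and the same starting functions. For any positive integers $k_N$,

$$\max_{1\le k\le k_N}|(\beta_N^k-\beta_N^*)-e^k|=O_{\mathbb P}(k_N/\sqrt N).$$

In particular, this error is $o_{\mathbb P}(k_N^{-2})$ when $k_N=o(N^{1/6})$.

## 5 Results for the Synthetic Model

The synthetic data in [1] have $\hat x\sim\mathcal N(0,I_n)$ and $\mathbb P(\hat y=1\mid\hat x)=S(\beta_\natural^T\hat x)$, where $S(t)=1/(1+e^{-t})$ and $|\beta_\natural|=1$. We use the Euclidean transport cost, which preserves the symmetry of this model; the experiments in [1] use the $\ell_1$ cost.

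**Corollary 5.1.** Let $\kappa\le1.3$ and $r>1/2$. Take a start as in Assumption 2.1 that depends only on $\beta_\natural^Tz$, such as zero. Let $\varphi$ be the standard normal density.

(a) In every dimension, $\beta^k$ is a multiple of $\beta_\natural$, and Theorem 4.2(b) applies to its coefficient with $p=2\varphi S$. If $J=0$, then $\chi_0>0$.

(b) As $\tau$ ranges over $(0,\infty)$, the ratio $\theta$ takes every value in $(0,\infty)$.

(c) For $\lambda=0.1$ and $\kappa=1$, the values used in [1, Section 5.2], we have $\theta>11$. If $J=0$, then $k^4(\Phi(\beta^k)-\Phi(\beta^*))$ has a finite positive limit.

*Proof.* The vector $z$ has second-moment matrix $I_n$. Its coordinate $t=\beta_\natural^Tz$ has density $2\varphi S$ and is independent of the orthogonal part, which is centered. By induction, (2.1) reduces to the case $n=1$ with $B=[-\lambda,\lambda]$.

The scalar objective has $\Phi'(0)<0<\Phi'(1)$, because $\mathbb Et>0$ and $\mathbb E[tS(-t)]=0$. Its unconstrained minimizer $b$ thus lies in $(0,1)$. With $z_0=\tau/b$, stationarity gives

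$$\mathbb E[t1_{\{t>z_0\}}]=\mathbb E[tS(-bt)]\in\big[\tfrac3{16}-\tfrac b4,\ \tfrac14\big].$$

Here we used $\frac12\mathbb Et=\int\varphi S'$ and $\frac14(1-t^2/4)\le S'(t)\le\frac14$.

The left side decreases in $z_0$ and lies between $2S(z_0)\varphi(z_0)$ and $2\varphi(z_0)$. Since $2S(1.3)\varphi(1.3)>0.26$, we get $z_0>1.3$. Hence $b<\lambda$, so the minimizer is interior. Also,

$$-1/z_0-p'(z_0)/p(z_0)=z_0-1/z_0-S(-z_0)>0.$$

This proves (a).

If $\tau\le0.1$, then $b<0.077$, so $2\varphi(z_0)>0.168$ and $p(z_0)>0.13$. As $H\le1/4$, we obtain $\theta>1.1/\tau$, which proves (c). As $\tau\to\infty$, we have $z_0>\tau$ and $H\ge\mathbb E[t^2h''(t)]$, so $\theta\to0$. Continuity in $\tau$ proves (b). ∎

Together with Proposition 4.4, this rules out a linear rate with constants independent of $N$ at the penalty $\rho=r/N$. It does not rule out linear convergence on a fixed sample.

## 6 Conclusion and Future Work

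We have shown that the large-sample error of LP-ADMM is $o(1/k)$, and that on nonsaturating runs its exponent is set by the ratio of hinge curvature to logistic curvature. Two questions remain. For saturating runs in dimension $n\ge2$, we prove only $o(1/k)$, and we do not know whether any exponent above one holds. We also do not know how far the finite-sample range $k=o(N^{1/6})$ can be extended.

## Appendix

Section A proves the preliminary estimates. Section B proves the results on the exponent.

### A: Technical Proofs for Section 3

**Proof of Proposition 3.1.** Let $x^{k+1}=s^{k+1}-v^k$ be the difference of the two functions $z^T\beta^{k+1}$. The $\beta$-update is a projection onto a convex set in $L^2$, so

$$\langle x^{k+1},y^k-v^k-x^{k+1}\rangle\ge0.$$

Expanding gives (3.1), as in the classical Douglas–Rachford argument [12].

Next, $\mu^{k+1}$ is a nondecreasing 1-Lipschitz function of $\mu^{k+1}+u^{k+1}-\psi(\mu^k)$. Pointwise, therefore, $y^{k+1}=\pi(s^{k+1}-\gamma y^k)$ for some $\pi\in[0,1]$ and $\gamma\in[0,L]$. It follows that

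$$|y^{k+1}|+|v^{k+1}|\le|s^{k+1}|+2L|y^k|,\qquad v^{k+1}\in\operatorname{conv}\{0,s^{k+1},Ly^k\}.\tag{A.1}$$

The convex function $t\mapsto t(t-s^{k+1})$ vanishes at $0$ and $s^{k+1}$, and equals $-y^{k+1}v^{k+1}$ at $v^{k+1}$. At $Ly^k$ it equals

$$L\big(-y^kv^k-(1-L)(y^k)^2-y^k\Delta s^{k+1}\big).$$

Writing $t_-=\max\{-t,0\}$, we obtain

$$(y^{k+1}v^{k+1})_-\le L(y^kv^k)_-+\frac{L}{4(1-L)}(\Delta s^{k+1})^2.$$

Add four times the expectation of this inequality to (3.1). Since $V_k=\|s^k\|^2+4\mathbb E(y^kv^k)_-$, the result implies (3.2). ∎

Choose $c_0>0$ such that $\mathbb E[zz^T1_G]\succeq\frac12\mathbb E[zz^T]$ whenever $\mathbb P(G)\ge1-c_0$, and call such events *large*. For a large $G$, any vector $e$ and any function $f$, the triangle inequality gives

$$|e|+\|f\|\le C(\|f1_G\|+\|f-z^Te\|).\tag{A.2}$$

Fix a ball $G_0$ with $\mathbb P(G_0)\ge1-c_0/2$. On $G_0$, all $\mu^k$ and $\mu^*$ take values in a fixed interval, where $\psi'\ge\gamma_0>0$.

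**Lemma A.1.** Consider two runs with $r>1/2$. Suppose that for each $j\ge k$ there is a large event on which $v^{j+1}=\gamma y^j$, with $\gamma=\gamma(j,z)\in[\gamma_0,L]$. Then $\sum_{j\ge k}(\|y^j\|^2+\|x^{j+1}\|^2)\le CV_k$.

*Proof.* On that event,

$$(1-\gamma)(y^j)^2=y^{j+1}v^{j+1}/\gamma-y^jv^j-y^j\Delta s^{j+1}.$$

Hence $(y^j)^2\le C(|y^{j+1}v^{j+1}|+|y^jv^j|+|\Delta s^{j+1}|^2)$ there. Apply (A.2), using $x^{j+1}-y^j=\Delta s^{j+1}$, and sum with (3.2). ∎

**Proof of Proposition 3.2.** (a) The subgradient inequality gives $(a^k-a^*)y^k\ge|d||a^k-a^*|$. By (3.3),

$$\langle y^k,v^k\rangle\ge\gamma_0\|y^k1_{G_0}\|^2+D_k/r-LR_k\|y^k\|.$$

Now use (A.2), the identity $z^Te^k-y^k=\Delta u^k$, and Young's inequality.

(b) *Step 1: Distance to the fixed point.* Put $W_k=|e^k|^2+\|y^k\|^2+D_k$ and $U_k=V_k+(1-2L)^2R_k^2$. Applying (A.1) to consecutive iterates gives $R_{k+1}\le\|\Delta s^{k+1}\|+2LR_k$, and so

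$$R_{k+1}^2\le2LR_k^2+\|\Delta s^{k+1}\|^2/(1-2L).$$

With (3.2) and (a), this yields $U_k-U_{k+1}\ge c(W_k+R_k^2)$.

Since $d$ has a bounded density, we have, as in [9],

$$\|a^k-a^*\|^2\le\mathbb E|a^k-a^*|\le\inf_{t>0}(Ct+D_k/t)\le C\sqrt{D_k}.\tag{A.3}$$

By (3.3), $U_k\le C(W_k+R_k^2+\sqrt{W_k})\le C\sqrt{U_k-U_{k+1}}$. Consequently,

$$U_k+\sum_{j\ge k}W_j\le C/k.\tag{A.4}$$

*Step 2: Primal increments.* Compare the run with its shift by one iteration. By (3.2), $R_k$ is nonincreasing. If $a^j\ne a^*$, then $|y^j|\ge|d|$, so $\mathbb P(a^j\ne a^*)\to0$. The events $G_0\cap\{a^j=a^{j+1}\}$ are therefore eventually large. For large $k$, Lemma A.1 gives

$$\sum_{j\ge k}(\|\Delta\mu^j\|^2+|\Delta\beta^{j+1}|^2)\le CR_k^2.\tag{A.5}$$

*Step 3: Dual increments.* Let $Q_k=(e^k)^T\nu^k\ge0$. By (2.2),

$$Q_k\le(e^k)^T(\nu^k-\nu^*)=-\langle y^k+\Delta u^k,v^k+\Delta\mu^k\rangle.$$

With (a) and (A.4), this implies

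$$W_k+Q_k\le CR_kk^{-1/2}.\tag{A.6}$$

We now bound $\|\Delta u^j\|^2=\langle\Delta u^j,z^Te^j\rangle-\langle\Delta u^j,y^j\rangle$. For the first term, use (2.2) and $(e^j)^T\nu^{j-1}\le Q_{j-1}$. For the second, write $\Delta u^j=\Delta a^j/r+\psi(\mu^{j-1})-\psi(\mu^{j-2})$. Since $\Delta a^j(\mu^j-\tau)\ge0$, we have $-\langle\Delta a^j,y^j\rangle\le D_{j-1}-D_j$. Thus

$$\|\Delta u^j\|^2\le Q_{j-1}-Q_j+\frac{D_{j-1}-D_j}r+C\sqrt{W_j}\,(\|\Delta\mu^j\|+\|\Delta\mu^{j-1}\|).$$

Summing over $j>k$ and using (A.4)–(A.6) gives

$$kR_{2k}^2\le\sum_{j>k}R_j^2\le CR_kk^{-1/2}.$$

Hence $((2k)^{3/2}R_{2k})^2\le Ck^{3/2}R_k$. Iteration and monotonicity give $R_k\le Ck^{-3/2}$. The other bounds follow from (A.3), (A.5) and (A.6).

(c) Put $t^{k+1}=d+z^Te^{k+1}+\psi(\mu^{k-1})-\psi(\mu^k)$. By (2.1),

$$a^{k+1}=\Pi(a^k+rt^{k+1}),\qquad\mu^{k+1}-\tau=t^{k+1}-\Delta a^{k+1}/r.\tag{A.7}$$

In particular, $\mu^{k+1}-\tau$ lies between $0$ and $t^{k+1}$. Therefore

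$$|y^{k+1}|\le\max\{|d|,|t^{k+1}-d|\},\qquad|t^{k+1}-d|\le|z^Te^{k+1}|+L(|y^k|+|y^{k-1}|).\tag{A.8}$$

Let $\eta=(1-2L)/2$ and $\Omega_k=\max\{|d|,C'\bar z/k\}$. Choose $k_0$ large, and then $C'$ large. The bound $|y^k|\le\Omega_k$ holds for $k\le k_0$ because $|y^k|\le C\bar z$. It propagates by induction, since for $k\ge k_0$,

$$|t^{k+1}-d|\le\Big(\frac C{C'}+2L\frac{k+1}{k-1}\Big)\Omega_{k+1}\le(1-\eta)\Omega_{k+1}.$$

Suppose that $|d|\ge C''\bar z/k$ with $C''$ large. Since $|d|\le C\bar z$, this forces $k>2k_0$. Then $t^i/d\ge\eta$ for $k/2\le i\le k$. Each of these steps moves $a^i$ by at least $r\eta|d|$ toward $a^*$ until it arrives, so $a^k=a^*$.

(d) The pointwise argument for (A.1) also compares two points $z,z'$ in a single run. It shows that $|\mu^i(z)-\mu^i(z')|+|u^i(z)-u^i(z')|$ increases by at most $|(z-z')^T\beta^i|$ in step $i$. By (2.1),

$$|a^k(z)-a^k(z')|\le C|z-z'|+r\sum_{i\le k}|(z-z')^T\beta^i|.$$

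Finally, $\omega^T\beta^i=1+O(1/i)$ by (b). ∎

### B: Technical Proofs for Section 4

Assumption 4.1 gives $\bar z\le C(1+|d|)$ on $\operatorname{supp}p$.

Nonexpansiveness of the projection gives $|e^k|+|\nu^k-\nu^*|\le C\sqrt{V_{k-1}}$. When this is small, $\beta^k\in\operatorname{ri}F$. This is clear in the interior case. In the polyhedral case, $N_B(\beta^k)$ is a face of $N_B(\beta^*)$ containing a point close to $\nu^*$, so it is the whole cone.

Once $\beta^{k+1}\in\operatorname{ri}F$, the state $X^k=(y^k,v^k)$ satisfies

$$e^{k+1}=\Lambda X^k,\qquad X^{k+1}=\mathcal TX^k+(-f^{k+1},f^{k+1}),\qquad f^{k+1}=\frac{a^{k+1}-a^*}r+O(|y^k|^2).\tag{B.1}$$

Here, with $\gamma=\psi'(\mu^*)$,

$$\Lambda(y,v)=\mathbb E[\zeta\zeta^T]^{-1}\mathbb E[\zeta(y-v)],\qquad\mathcal T(y,v)=(z^T\Lambda(y,v)+v-\gamma y,\ \gamma y).$$

**Lemma B.1.** There is $q<1$ such that $\Lambda\mathcal T^j$ is integration with respect to $\mathbb P$ against $C^1$ kernels that, with their gradients, are bounded by $Cq^j\bar z$. Writing $\Lambda\mathcal T^j(-f,f)=r\,\mathbb E[\phi_jf]$, we have $\sum_{j\ge0}\phi_jp=-H^{-1}\zeta p$.

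*Proof.* The proofs of (3.2) and Lemma A.1 apply to orbits of $\mathcal T$, with the event $G_0$. They give $\sum_j\|\mathcal T^jX\|^2\le C\|X\|^2$, and show that $\mathcal T$ is nonexpansive in an equivalent norm. Hence $\|\mathcal T^j\|^2\le C/j$. Some power has norm below one, so the powers decay geometrically.

Write $\mathcal T=\mathcal T_0+\Gamma\Lambda$, where $\Gamma e=(z^Te,0)$. The map $\mathcal T_0(y,v)=(v-\gamma y,\gamma y)$ acts pointwise. It is a uniform contraction in the norm $|y|+m|v|$ if $1<m<1/L-1$. By the product rule, the $z$-derivatives of its powers also decay geometrically. The kernel bounds now follow from

$$\Lambda\mathcal T^j=\Lambda\mathcal T_0^j+\sum_{i<j}(\Lambda\mathcal T^{j-1-i}\Gamma)\,\Lambda\mathcal T_0^i.$$

Finally, let $(I-\mathcal T)(y,v)=(-f,f)$ and $e=\Lambda(y,v)$. Then $y=z^Te$, $v=\gamma y+f$ and $\mathbb E[\zeta v]=0$. Hence $e=-rH^{-1}\mathbb E[\zeta f]$ for every $f\in L^2$, which identifies the sum. ∎

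**Lemma B.2.** Fix $z$, and let $A^i=A^{i-1}+r(d+z^Te^i)$ for $K<i\le k$. Suppose that:

(i) $a^K=\Pi(A^K)$ and $|y^{K-1}|,|y^K|\le|d|$, with $\mu^{K-1}=\mu^K=\tau$ if $0<A^K<1$;

(ii) whenever $A^j\notin(0,1)$, we have $\Pi(A^j)=a^*$ and $|z^Te^i|\le(1-2L)|d|$ for $\max\{j,K+1\}\le i\le k$.

Then $a^i=\Pi(A^i)$ for $K\le i\le k$.

*Proof.* Let $j$ be the first index with $A^j\notin(0,1)$, if there is one. Before $j$, (A.7) gives $a^i=A^i$ and $\mu^i=\tau$. It then gives $a^j=\Pi(A^j)=a^*$. From there, induction in (A.8) yields $|y^i|\le|d|$ and $|t^i-d|\le|d|$. Neither $t^i$ nor $\Delta A^i$ has sign opposite to $d$, so $a^i$ and $\Pi(A^i)$ both remain at $a^*$. ∎

**Lemma B.3.** Suppose that $\beta^i\in\operatorname{ri}F$ for $i>K$, and that on $\operatorname{supp}p$, for $K\le i\le k$,

$$a^i=\Pi(\tfrac12+\delta_i+rid),\qquad\delta_i(z)=\delta(z)+z^T\sigma_i.\tag{B.2}$$

Here $\delta$ is Lipschitz, $\sigma_i\in\mathcal F$, and $\Delta\sigma_i=re^i$ for $i>K$. Suppose also that on this range $|\sigma_i|\le C_1$, $i|e^i|\le C_1$ for $i>K$, and $a^i=a^*$ on $\operatorname{supp}p\cap\{|d|\ge C_1/i\}$. Finally, suppose that $\|\bar z^{1/2}y^i\|\le C_1/K$ for $i=K-1,K$. Then

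$$re^{k+1}=r\Lambda\mathcal T^{k-K}X^K+\sum_{j=0}^{k-K-1}\frac1{k-j}\int_{\mathcal H}\phi_j\delta_{k-j}\,p\,\mathrm d\xi+O(k^{-2}).\tag{B.3}$$

The constant depends only on the problem, $r$, $\delta$ and $C_1$.

*Proof.* For every real $\alpha$, $\int(\Pi(\alpha+w)-1_{\{w>0\}})\,\mathrm dw=\alpha-\frac12$. Let $g=\phi_jp$ and substitute $w=rid$. Only a bounded set of $(\xi,w)$ contributes. Replacing $g(z)$ and $\delta_i(z)$ by their values at $\xi$ therefore gives

$$\int g\,(a^i-a^*)\,\mathrm dz=\frac1{ri}\int_{\mathcal H}g\,\delta_i\,\mathrm d\xi+O(q^ji^{-2}).\tag{B.4}$$

By (B.2), $\Delta a^i$ is $O(1/i)$ and is supported where $|d|\le C/i$. Hence $\|\bar z^{1/2}\Delta a^i\|=O(i^{-3/2})$. By (A.7),

$$|y^{i+1}|\le|z^Te^{i+1}|+|\Delta a^{i+1}|/r+L(|y^i|+|y^{i-1}|).\tag{B.5}$$

Since $2L<1$, it follows that $\|\bar z^{1/2}y^i\|=O(1/i)$.

Now unroll (B.1). The $j$th remainder is $O(q^j(k-j)^{-2})$. These sum to $O(k^{-2})$ because $k/(k-j)\le1+j$. ∎

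**Proof of Theorem 4.2(a).** *Step 1: An exact formula for the multipliers.* Choose $\eta>0$ and $K$ such that, for $i\ge K-1$, we have $\beta^i\in\operatorname{ri}F$ and $a^i\in[2\eta,1-2\eta]$ on $\mathcal S$. Define

$$\sigma_i=r\sum_{K<l\le i}e^l,\qquad A^i=a^K+z^T\sigma_i+r(i-K)d.$$

On $\mathcal S$, (A.7) gives $a^i=A^i$. Since $\mathcal S$ spans $\mathbb R^n$, the $\sigma_i$ are bounded. Hence, on some bounded neighborhood $\mathcal U$ of $\mathcal S$, we have $0<a^{K-1}<1$ and $a^K+z^T\sigma_i\in[\eta,1-\eta]$ for all $i\ge K$.

If $A^j\notin(0,1)$ at a point of $\mathcal U$, then $\Pi(A^j)=a^*$ and $rj|d|\ge\eta$. Shrinking $\mathcal U$ forces every such $j$ to be large. Theorem 3.3 then gives $|z^Te^i|\le(1-2L)|d|$ for all $i\ge j$. By Lemma B.2, $a^i=\Pi(A^i)$ on $\mathcal U$.

On $\operatorname{supp}p\setminus\mathcal U$ we have $|d|\ge c\bar z$. By Proposition 3.2(c), both $a^i$ and $\Pi(A^i)$ equal $a^*$ there for large $i$. Thus (B.2) holds from some index on, with $\delta=a^K-\frac12-rKd$. This function is Lipschitz and directionally differentiable, since (2.1) preserves both properties.

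*Step 2: The reduced recursion.* Apply Lemma B.3 from that index. Replacing $\delta_{k-j}/(k-j)$ by $\delta_k/k$ costs $O(j/(k-j)^2)$ on $\mathcal S$. By Lemma B.1,

$$re^{k+1}=\sigma_{k+1}-\sigma_k=-\frac1k\Theta(\sigma_k-\sigma_\infty)+\frac{\chi_k}{k^2},\qquad\sigma_\infty:=-M^{-1}\int_{\mathcal H}\zeta\,\delta\,p\,\mathrm d\xi,\tag{B.6}$$

with $\chi_k$ bounded. The eigenvalues of $\Theta$ are positive, so $\sigma_k\to\sigma_\infty$.

Put $\delta_\infty=\delta+z^T\sigma_\infty$ and $\alpha=\frac12+\delta_\infty(\xi)$. We claim that $\chi_k$ converges. Apart from exponentially small terms, each fixed $j$ contributes three errors.

1. The quadratic term in (B.1) contributes $o(k^{-2})$, by (B.5) and Theorem 3.3.
2. The replacement error satisfies $k^2\big(\delta_{k-j}/(k-j)-\delta_k/k\big)\to j\delta_\infty$, again by Theorem 3.3.
3. By dominated convergence, $(ri)^2$ times the remainder in (B.4) tends to

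$$\int_{\mathcal H}\Big[\partial_\omega g\int w\big(\Pi(\alpha+w)-1_{\{w>0\}}\big)\mathrm dw+g\int_{-\alpha}^{1-\alpha}\delta_\infty'(\xi;w\omega)\,\mathrm dw\Big]\mathrm d\xi,\tag{B.7}$$

where $\delta_\infty'(\xi;\cdot)$ is the directional derivative.

After multiplication by $k^2$, these contributions are bounded by $C(1+j)^3q^j$, which is summable. Hence $\chi_k$ converges to some $\chi$.

*Step 3: Solving the recursion.* Restrict (B.6) to the eigenspace of $\vartheta$. The product of the factors $1-\vartheta/i$ over large $i<k$ equals $Ck^{-\vartheta}(1+O(1/k))$. Dividing by it and summing gives

$$\sigma_k-\sigma_\infty=\tilde c\,k^{-\vartheta}+\frac{\chi+o(1)}{(\vartheta-1)k}\quad(\vartheta\ne1),\qquad\sigma_k-\sigma_\infty=(\chi+o(1))\frac{\log k}k\quad(\vartheta=1).$$

Substitution into (B.6) proves (a). The constants are $c_\vartheta=-\vartheta\tilde c/r$ and $c'_\vartheta=-\chi/(r(\vartheta-1))$ for $\vartheta\ne1$, and $c'_1=-\chi/r$. ∎

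**Proof of Theorem 4.2(b).** Write $\alpha_k=a^k(z_0)$. Fix $w\ge0$ and $\eta\in(0,1)$. Take the point $z$ with $d=w/(rk)$, and put $j=\lfloor\eta k\rfloor$.

By Theorem 3.3, $\sum_{i=j}^k|e^i|\to0$. By Proposition 3.2(c), $ru^i=a^i+r\psi(\tau)+o(1)$ at $z$, uniformly for $j\le i\le k$. Whenever $a^i<1$, we have $\mu^i\le\tau$ and hence $\Delta u^i\ge d+ze^i$. Sum this inequality after the last index in $[j,k]$ at which $a^i=1$, or after $j$ if there is none. We get

$$a^k(z)\ge\min\{1,\ a^j(z)+(1-\eta)w\}-o(1).$$

The symmetric upper bound holds for $w\le0$. Taking $w=0$ gives $\alpha_k-\alpha_j\to0$. Proposition 3.2(d) gives $|a^j(z)-\alpha_j|\le\eta|w|+o(1)$ and $|a^k(z)-\alpha_k|\le|w|+o(1)$. Since $\eta$ is arbitrary, $a^k(z)-\Pi(\alpha_k+w)\to0$ for every $w$.

By Proposition 3.2(c) and dominated convergence,

$$rk\,\mathbb E[z(a^k-a^*)]=\frac{z_0p(z_0)}{\beta^*}\Big(\alpha_k-\frac12\Big)+o(1).$$

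On the other hand, $\nu^k=\nu^*=0$ for large $k$, so (2.2) gives $\mathbb E[zv^k]=O(R_k)$. By (3.3) and $\|y^k\|\le C|e^k|+R_k$, the left side above tends to zero. Thus $\alpha_k\to1/2$, and the run is nonsaturating.

Part (a) now applies with $\delta_\infty(z_0)=0$, so only (B.7) contributes to $\chi$. Its two inner integrals equal $-1/24$ and $J/(8\beta^*)$, and $J$ is eventually constant by (B.2). The measure $\mathrm d\xi$ has mass $1/\beta^*$, which also gives $M=z_0^3p(z_0)/\tau$. Summing (B.7) over $j$, with $\sum_j\phi_jp=-zp/H$, yields $\chi=-r\theta\chi_0$. ∎

**Proof of Proposition 4.3.** We number the iterations from a large integer $K$. This shift does not affect the expansions. Constants in this proof do not depend on $K$. For a small $\sigma_K\in\mathcal F$, start from

$$a^K=\Pi(\tfrac12+z^T\sigma_K+rKd),\qquad\mu^K=\mu^*-d\,\Pi(2-rK|d|),\qquad u^K=\psi(\mu^K)+a^K/r.$$

Set $\mu^{K-1}=\mu^K$, so that (A.7) holds from the first step. Since $V_K=O(1/K)$, Proposition 3.1 places all later $\beta^i$ in $\operatorname{ri}F$.

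Let $\sigma_i=\sigma_{i-1}+re^i$ and $A^i=\frac12+z^T\sigma_i+rid$. We prove by induction that

$$|\sigma_i|\le\eta_1,\qquad|e^i|\le\eta_2/i\qquad(i>K).$$

Here $\eta_2$, $\eta_1$, $|\sigma_K|$ and $1/K$ are chosen sufficiently small, in that order.

Assume these bounds up to index $k$. On $\operatorname{supp}p$ we then have $|z^T\sigma_i|\le(1+|d|)/4$. Thus $A^j\in(0,1)$ implies $rj|d|\le1$, while $A^j\notin(0,1)$ implies $|d|\ge1/(8rj)$ and $\Pi(A^j)=a^*$. In the latter case, $|z^Te^i|\le C\eta_2|d|$ for $i\ge j$. Lemma B.2 applies, and so does Lemma B.3 with $\delta=0$.

We have $\mathbb E[\bar z|y^K|]=O(K^{-2})$, and (B.4) holds for every kernel in Lemma B.1. Hence

$$|\Lambda\mathcal T^{k-K}X^K|\le Cq^{k-K}(\eta_1/K+K^{-2}).$$

Now (B.3) gives $|e^{k+1}|\le C\eta_1/k+Ck^{-2}\le\eta_2/(k+1)$. As in (B.6), it also gives

$$\sigma_{k+1}=(I-\Theta/k)\sigma_k+O(k^{-2}+q^{k-K}/K).$$

The errors sum to $O(1/K)$, and $I-\Theta/k$ contracts each eigenspace. So $|\sigma_{k+1}|\le C|\sigma_K|+C/K\le\eta_1$, which closes the induction.

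On $\mathcal S$ we have $a^k\in[\frac14,\frac34]$, so the run is nonsaturating. Since $\delta=0$, we have $\sigma_\infty=0$, and $J=0$ when $n=1$. In an eigenspace with $\vartheta<1$, the last recursion gives

$$\lim_{k\to\infty}\ \sigma_k\Big/\prod_{i=K}^{k-1}(1-\vartheta/i)=\sigma_K+O(1/K).$$

Choose $\sigma_K$ with a nonzero component in each such eigenspace, and then take $K$ large. Every $c_\vartheta$ with $\vartheta<1$ is then nonzero. ∎

**Proof of Proposition 4.4.** Let $\mathbb E_N$ denote the sample mean. With probability tending to one,

$$cI\preceq\mathbb E_N[zz^T1_{G_0}]\preceq\mathbb E_N[zz^T]\preceq CI.$$

Work on this event, and apply one empirical step to the population state $(\mu^k,u^k)$. By strong convexity, the resulting $\beta$-update differs from $\beta^{k+1}$ by at most $C\varepsilon_k$, where

$$\varepsilon_k=\big|(\mathbb E_N-\mathbb E)[z(\mu^k-u^k-z^T\beta^{k+1})]\big|.$$

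The integrand is deterministic and bounded by $C\bar z^2$. Thus $\varepsilon_k$ has expectation $O(N^{-1/2})$, uniformly in $k$.

By (A.1), the resulting state differs from $(\mu^{k+1},u^{k+1})$ by at most $C\varepsilon_k$ in the norm $(\mathbb E_N(|y|+|v|)^2)^{1/2}$. The empirical iteration is nonexpansive in this norm by Proposition 3.1. Therefore

$$\max_{1\le k\le k_N}|\beta_N^k-\beta^k|\le C\sum_{k<k_N}\varepsilon_k=O_{\mathbb P}(k_N/\sqrt N).$$

On the same event, the empirical objective is strongly convex on $B$ with a fixed modulus. Its subgradient $r\mathbb E_N[zu^*]$ at $\beta^*$ is within $O_{\mathbb P}(N^{-1/2})$ of $\nabla\Phi(\beta^*)$. Hence $|\beta_N^*-\beta^*|=O_{\mathbb P}(N^{-1/2})$, which completes the proof. ∎
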